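# The Critical Exponent for Constrained Pseudoinverses Associated with Strongly Monotone Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The constrained generalized pseudoinverse selects, among the solutions of $Ax=b$ in a closed convex set $K$, the minimizer of a strongly convex function $\theta$. Hybrid steepest descent still selects a solution when $\theta'$ is replaced by a $k$-Lipschitzian, $\eta$-strongly monotone operator $F$. We determine how far this enlarges the class of pseudoinverses in Hilbert space. Put $r_0=\pi/\arcsin(\eta/k)$. If $K$ is bounded and $r>r_0$, the selected solutions minimize a single bounded function that is uniformly convex of power type $r$. An example with linear $F$ shows that this can fail whenever $2\le r<r_0$. On data sets satisfying a uniform Slater condition, the critical exponent is $\min\{4,r_0\}$. If, in addition, $A$ has finite rank, it is $2$, whatever the value of $k/\eta$.

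## 1. Introduction

Throughout, $H$ and $X$ are real Hilbert spaces with closed unit balls $B_H$ and $B_X$, the operator $A:H\to X$ is bounded and linear, and $K\subset H$ is nonempty, closed, and convex. The operator $F:H\to H$ satisfies
$$\|Fx-Fy\|\le k\|x-y\|,\qquad \langle Fx-Fy,x-y\rangle\ge\eta\|x-y\|^2, \tag{1.1}$$
where $0<\eta\le k$. For $b\in A(K)$, put $S_b=\{x\in K:Ax=b\}$, and let $u(b)$ be the unique point of $S_b$ such that
$$\mathrm{VI}(F,S_b):\quad \langle Fu(b),x-u(b)\rangle\ge0,\qquad \forall x\in S_b. \tag{1.2}$$
Solvable least squares problems reduce to this case by projecting $b$ onto $\overline{A(K)}$.

The method of Yamada [1], studied further by Xu and Kim [2], converges strongly to $u(b)$ for suitable $\mu>0$ and $\lambda_n\to0$.

*Algorithm 1.1.* Put $Tx=P_K(x-\lambda A^*(Ax-b))$, where $0<\lambda<2\|A\|^{-2}$. Starting from any $x_0\in H$, iterate
$$x_{n+1}=Tx_n-\lambda_{n+1}\mu F(Tx_n). \tag{1.3}$$

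Yu and Chen [3] formulate a variant with variable parameters for general $F$. In their application they take $F=\theta'$. Then $u(b)$ minimizes $\theta$ on $S_b$, and $u$ is the *constrained generalized pseudoinverse* $\hat A_{K,\theta}$ of [3, Definition 4.2]. How much is gained by extending that application to all operators satisfying (1.1)? Does one obtain new pseudoinverses, or does $u(b)$ always minimize some other function of the same kind?

Each individual problem (1.2) can be rewritten as a minimization problem, for instance through a gap function [4], but that function depends on $b$. We ask for one function that serves all data. We say that $\theta$ *represents $u$ on $\Omega\subset A(K)$* if $u(b)$ minimizes $\theta$ on $S_b$ for every $b\in\Omega$. For $r\ge2$, we call $\theta$ *$r$-convex* if it is convex and, for some $c>0$,
$$\theta\Big(\frac{x+y}2\Big)\le\frac{\theta(x)+\theta(y)}2-c\|x-y\|^r. \tag{1.4}$$
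The functions allowed in [3] are $2$-convex. A nonempty convex set $\Omega\subset X$ is a *Slater set* if
$$\Omega+2\rho B_X\subset A(K\cap RB_H)\quad\text{for some }\rho,R>0. \tag{1.5}$$

We find the infimum of the exponents $r$ for which a locally bounded $r$-convex representing function always exists. With
$$r_0=\frac{\pi}{\arcsin(\eta/k)}, \tag{1.6}$$
the answer is as follows.

| Data | Critical exponent |
|---|---|
| All of $A(K)$, with $K$ bounded | $r_0$ |
| A Slater set | $\min\{4,r_0\}$ |
| A Slater set, with $\dim X<\infty$ | $2$ |

Thus new pseudoinverses appear as soon as $k>\eta$, and on Slater sets the exponent stops increasing at $k/\eta=\sqrt2$.

Earlier work concerns the regularity of solution maps, such as the Hölder estimates of Yen [5] and the differentiability theorem of Ross and Witt Nyström [6]. The exponent $4$ follows easily from a standard Hölder estimate. We know of no earlier lower bound for this problem, and of no upper bound below $4$ for general $F$.

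Several ideas are borrowed. The passage from martingale inequalities to uniform convexity follows Pisier [7]. Lemma 2.3 is akin to Feischl's quasi-orthogonality estimate for Galerkin approximations [8], and its proof uses a multiplier of Zames–Falb type [9]. The example uses a screw line in the sense of von Neumann and Schoenberg [10]. Related curves with anomalous variation occur in the Heisenberg group [11]. Section 4 uses a contact point argument in the spirit of Alvarez, Lasry, and Lions [12], for an equation whose Legendre transform is a real analogue of Donaldson's $J$-equation [13].

## 2. Preliminaries

For $0<\alpha<1$, we use the binomial expansion
$$1-(1-z)^\alpha=\sum_{l\ge1}a_lz^l\quad(|z|\le1),\qquad a_l>0,\quad a_1=\alpha,\quad\sum_{l\ge1}a_l=1. \tag{2.1}$$
The first lemma is standard.

**Lemma 2.1.** *Let $\Omega$ satisfy (1.5), and put $U=\Omega+\rho B_X$. Then $u$ is bounded on $U$, and there are $M>0$ and $p:U\to MB_X$ such that*
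$$\eta\|u(b)-u(b')\|^2\le\langle p(b)-p(b'),b-b'\rangle\le2M\|b-b'\|,\qquad b,b'\in U. \tag{2.2}$$

*Proof.* For $b\in U$, choose $x\in S_b\cap RB_H$. By (1.1) and (1.2), $\eta\|u(b)-x\|\le\|Fx\|$, so $u$ is bounded on $U$. The convex function
$$h\mapsto\inf\{\langle Fu(b),x-u(b)\rangle:x\in K,\ Ax=b+h\}$$
vanishes at $0$ and is at most $M\rho$ on $\rho B_X$, with $M$ independent of $b$. It therefore has a subgradient $p(b)\in MB_X$ at $0$. In particular,
$$\langle Fu(b),u(b')-u(b)\rangle\ge\langle p(b),b'-b\rangle.$$
Exchange $b$ and $b'$, add, and use (1.1). ∎

**Lemma 2.2.** *Let $r\ge2$, let $\Omega\subset A(K)$, and let $Z$ be a convex set with $\Omega\subset Z\subset X$. Suppose that $v:\Omega\to\mathbb R$ and convex functions $g_b:Z\to\mathbb R$ satisfy*
$$g_b(b)=v(b),\qquad g_b(b')+\|u(b')-u(b)\|^r\le v(b'),\qquad b,b'\in\Omega. \tag{2.3}$$
*Then*
$$\theta(x)=\sup_{b\in\Omega}\{g_b(Ax)+\|x-u(b)\|^r\},\qquad x\in A^{-1}(Z), \tag{2.4}$$
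*represents $u$ on $\Omega$ and is $r$-convex on the set where it is finite.*

*Proof.* By the parallelogram law and $r\ge2$,
$$\Big\|\frac{x+y}2\Big\|^r+\Big\|\frac{x-y}2\Big\|^r\le\Big(\frac{\|x\|^2+\|y\|^2}2\Big)^{r/2}\le\frac{\|x\|^r+\|y\|^r}2.$$
Hence every function in the supremum satisfies (1.4) with $c=2^{-r}$, and so does $\theta$. By (2.3), $\theta(u(b))\le v(b)$, whereas $\theta(x)\ge v(b)+\|x-u(b)\|^r$ for $x\in S_b$. ∎

**Lemma 2.3.** *Let $n\ge1$, and let $x_0,\dots,x_n,f_0,\dots,f_n$ belong to a real Hilbert space. Suppose that $\|f_i\|\le M_1$, $\|x_i-x_j\|\le M_2$, and*
$$\|f_i-f_j\|\le k\|x_i-x_j\|,\qquad\langle f_i-f_j,x_i-x_j\rangle\ge\eta\|x_i-x_j\|^2$$
*for all $i,j$. Suppose also that $\langle f_i,x_j-x_i\rangle\ge0$ for $i<j$. If $0<\alpha<2/r_0$, then*
$$\sum_{i<n}\|x_{i+1}-x_i\|^2\le Cn^{1-\alpha}, \tag{2.5}$$
*where $C$ depends only on $\alpha,\eta,k,M_1,M_2$.*

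*Proof.* Put $N=n+1$, and read indices modulo $N$. Let $S$ be the cyclic shift, $(Sx)_i=x_{i+1}$, on the Hilbert space of $N$-tuples. Put $L=\sum_la_l(I-S^l)$.

We have $\langle f_i,x_i-x_{i+l}\rangle\le0$ unless $i+l>n$, which happens for $\min\{l,N\}$ indices $i\in\{0,\dots,n\}$. Since $\min\{s,1\}\le2(1-e^{-s})$ for $s\ge0$, (2.1) gives
$$\langle f,Lx\rangle\le M_1M_2\sum_la_l\min\{l,N\}\le2M_1M_2N(1-e^{-1/N})^\alpha\le2M_1M_2N^{1-\alpha}. \tag{2.6}$$

Write $L=P+Q$, with $P$ symmetric and $Q$ skew. Then
$$\langle Pf,x\rangle=\frac12\sum_la_l\sum_i\langle f_{i+l}-f_i,x_{i+l}-x_i\rangle. \tag{2.7}$$
The discrete Fourier transform diagonalizes $L$, with eigenvalues $(1-z)^\alpha$, where $z^N=1$. These lie in the closed sector $|\arg|\le\alpha\pi/2$. The Cauchy–Schwarz inequality therefore yields, for every tuple $g$,
$$|\langle g,Qx\rangle|\le\tan(\alpha\pi/2)\,\langle Pg,g\rangle^{1/2}\langle Px,x\rangle^{1/2}.$$

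Put $e=\langle Px,x\rangle$. By (2.7), $e\ge(\alpha/2)\sum_{i<n}\|x_{i+1}-x_i\|^2$, so we may assume $e>0$. Also by (2.7), $\nu:=\langle Pf,x\rangle/e\ge\eta$ and $\langle Pf,f\rangle\le k^2e$. Thus $g=f-\nu x$ satisfies $\langle Pg,g\rangle\le(k^2-\eta^2)e$. As $\langle x,Qx\rangle=0$,
$$\langle f,Lx\rangle=\nu e+\langle g,Qx\rangle\ge\Big(\eta-\sqrt{k^2-\eta^2}\,\tan\frac{\alpha\pi}2\Big)e.$$
The coefficient of $e$ is positive because $\alpha\pi/2<\arcsin(\eta/k)$. Comparison with (2.6) proves (2.5). ∎

Two known results are needed only in Section 4.

**Lemma 2.4** [14, 15]. *A monotone map from a subset of $\mathbb R^m$ into a closed ball extends to a monotone map from $\mathbb R^m$ into the same ball. Every monotone map on $\mathbb R^m$ is continuous almost everywhere.*

**Lemma 2.5** [16, Chapters 6, 8, and 13]. *Let $D$ be the open unit ball of $\mathbb R^m$, let $G:\mathbb R^m\to\mathbb R^m$ be smooth, Lipschitzian, and strongly monotone, and let $\lambda\in\mathbb R$. Then $\operatorname{div}G(\nabla\varphi)=\lambda$ has a solution $\varphi\in H_0^1(D)\cap C^2(D)\cap C(\overline D)$ vanishing on $\partial D$.*

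In Lemma 2.5, strong monotonicity gives the weak solution. The De Giorgi–Nash estimates, applied to $\varphi$ and to its difference quotients, give continuity up to the boundary and interior Hölder continuity of $\nabla\varphi$. Schauder theory then applies.

## 3. The critical exponent

We prove the upper bounds first, and then construct the example that matches them.

**Theorem 3.1.** *Let $F$ satisfy (1.1).*

(i) *If $K$ is bounded and $r>r_0$, then some bounded $r$-convex function $\theta:K\to\mathbb R$ represents $u$ on $A(K)$.*

(ii) *If $\Omega$ is a Slater set and either $r>r_0$ or $r\ge4$, then some $r$-convex function $\theta:H\to\mathbb R$, Lipschitzian on bounded sets, represents $u$ on $\Omega$.*

*Proof.* Put $U=A(K)$ in case (i) and $U=\Omega+\rho B_X$ in case (ii). In both cases $U$ is convex, and $u$ and $Fu$ are bounded on $U$. Fix $d>\operatorname{diam}u(U)$. In Steps 1–3, assume $r>r_0$ and fix $\alpha\in(2/r,2/r_0)$. All martingales have finitely many steps, take values in $U$, and are defined on finite probability spaces.

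*Step 1. Every martingale $b_0,\dots,b_n$ satisfies*
$$\mathbb E\sum_{i<n}\|u(b_{i+1})-u(b_i)\|^2\le C_1n^{1-\alpha}, \tag{3.1}$$
*with $C_1$ independent of the martingale.*

Let $(\mathcal F_i)$ be the filtration, and let $i<j$. The point $\mathbb E[u(b_j)\mid\mathcal F_i]$ lies in $K$, and $A$ maps it to $b_i$. It therefore lies in $S_{b_i}$, and (1.2) gives
$$\mathbb E\langle Fu(b_i),u(b_j)-u(b_i)\rangle\ge0.$$
Now apply Lemma 2.3 in $L^2(H)$ to $x_i=u(b_i)$ and $f_i=Fu(b_i)$.

*Step 2. Every martingale $b_0,\dots,b_N$ satisfies*
$$\mathbb E\sum_{i<N}\|u(b_{i+1})-u(b_i)\|^r\le C_2, \tag{3.2}$$
*with $C_2$ independent of the martingale and of $N$.*

Write $u_i=u(b_i)$, and fix $0<\varepsilon\le d$. Define stopping times by $\sigma_0=0$ and
$$\sigma_{j+1}=\inf\{i\le N:i>\sigma_j,\ \|u_i-u_{\sigma_j}\|\ge\varepsilon/2\},$$
where $\inf\emptyset=\infty$. Let $W$ be the number of indices $j\ge1$ with $\sigma_j<\infty$. If $\sigma_j\le i<\sigma_{j+1}$ and $\|u_{i+1}-u_i\|\ge\varepsilon$, then $\sigma_{j+1}=i+1$. Hence at most $W$ increments have norm at least $\varepsilon$.

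By optional sampling, (3.1) applies to $(b_{\min\{\sigma_j,N\}})_{j\le n}$. Consequently,
$$n(\varepsilon/2)^2\,\mathbb P(W\ge n)\le C_1n^{1-\alpha}.$$
For $n=\lceil(8C_1/\varepsilon^2)^{1/\alpha}\rceil$, we obtain $\mathbb P(W\ge n)\le1/2$. The same estimate applies conditionally to the martingale restarted at $\sigma_{ln}$. By induction, $\mathbb P(W\ge ln)\le2^{-l}$, and so
$$\mathbb EW\le2n\le C_3\varepsilon^{-2/\alpha}.$$
Grouping the increments by size, we bound the left side of (3.2) by
$$C_3\sum_{j\ge1}(2^{1-j}d)^r(2^{-j}d)^{-2/\alpha},$$
which is finite because $r>2/\alpha$.

*Step 3. Construction of $\theta$ for $r>r_0$.*

For $b\in U$, let $-v(b)$ be the supremum of the left side of (3.2) over all martingales starting at $b$. Then $-C_2\le v\le0$. If $b=\sum t_ic_i$ is a finite convex combination of points of $U$, we may first move from $b$ to $c_i$ with probability $t_i$ and then follow any martingale starting at $c_i$. This gives
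$$v(b)\le\sum t_i\big(v(c_i)-\|u(c_i)-u(b)\|^r\big). \tag{3.3}$$
For $b,b'\in U$, define
$$g_b(b')=\inf\sum t_i\big(v(c_i)-\|u(c_i)-u(b)\|^r\big),$$
where the infimum runs over all finite convex combinations $b'=\sum t_ic_i$ in $U$. The functions $g_b$ are convex and uniformly bounded on $U$. By (3.3) and the trivial combination, they satisfy (2.3). Lemma 2.2 with $\Omega=Z=A(K)$ proves (i).

In case (ii), each $g_b$ with $b\in\Omega$ has a subgradient at $b$. These subgradients are uniformly bounded, since $b+\rho B_X\subset U$. Replacing $g_b$ by the corresponding affine minorant preserves (2.3), so Lemma 2.2 applies with $Z=X$. The resulting convex function is bounded on bounded subsets of $H$, and hence Lipschitzian on them.

*Step 4. Case (ii) with $r\ge4$.*

By (2.2), $\|u(b')-u(b)\|^r\le C\|b'-b\|^2$ on $\Omega$, where $C=d^{r-4}(2M/\eta)^2$. Apply Lemma 2.2 with $Z=X$ and
$$v(b)=C\|b\|^2,\qquad g_b(b')=v(b)+2C\langle b,b'-b\rangle.$$
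Again $\theta$ is bounded on bounded sets. ∎

If an $r$-convex function $\theta$ represents $u$ at $b=Ax$, where $x\in K$, then (1.4) with $y=u(Ax)$ implies the growth condition
$$\theta(x)\ge\theta(u(Ax))+c\|x-u(Ax)\|^r. \tag{3.4}$$
The next theorem excludes even a local form of this weaker condition.

**Theorem 3.2.** *Let $0<\eta<k$ and $2\le r<r_0$. There exist a separable Hilbert space $H$, an orthogonal projection $A$ of $H$ onto a subspace $X$, a linear operator $F$ satisfying (1.1), and a bounded closed convex set $K$ with $0\in A(K)$ that have the following property.*

(P) *No convex function $\theta:K\to\mathbb R$ that is bounded above near $u(0)$ satisfies (3.4), with some $c>0$, for all $x\in K$ near $u(0)$.*

*If also $r<4$, then (P) can instead be realized with an unbounded $K$ for which every ball of $X$ is a Slater set.*

*Proof.* Multiplying $F$ by a positive number does not change $u$, so we take $\eta=1$. Put $\beta=\arccos(1/k)$ and $\zeta=ke^{i\beta}$. Choose
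$$2/r_0<\alpha<2/r,\qquad\text{with }\alpha>1/2\text{ if }r<4.$$
Then $\alpha<1$ and $\beta+\alpha\pi/2>\pi/2$. Fix $s\in(0,1]$ such that $\beta+\alpha(\pi-s)/2\ge\pi/2$.

Let $Y$ be complex $\ell^2$, with the real inner product $\operatorname{Re}\sum y_l\overline{y_l'}$. Let $X$ have the orthonormal basis $\{e_{n,l}:n\ge1,\ 1\le l\le n\}$. Define
$$H=X\oplus Y\oplus\mathbb R,\qquad A(b,y,t)=b,\qquad F(b,y,t)=(b,\zeta y,t).$$
Since $\operatorname{Re}\zeta=1$ and $|\zeta|=k$, condition (1.1) holds.

*Step 1. A curve in $Y$.*

With $a_l$ as in (2.1), put $\gamma(\tau)=(\sqrt{a_l}\,e^{il\tau})_{l\ge1}$. This is a continuous curve in the unit sphere, and
$$\langle\zeta\gamma(\tau),\gamma(\tau+h)-\gamma(\tau)\rangle=-\operatorname{Re}\big[\zeta(1-e^{-ih})^\alpha\big].$$
The right side has absolute value at most $k|h|^\alpha$. For $0<h\le s$, it is nonnegative: we have $1-e^{-ih}=2\sin(h/2)e^{i(\pi-h)/2}$, and $\beta+\alpha(\pi-h)/2\in[\pi/2,\pi)$. Therefore
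$$\langle\zeta\gamma(\tau),\gamma(\tau')-\gamma(\tau)\rangle\ge-k(\tau-\tau')_+^\alpha,\qquad\tau,\tau'\in[0,s]. \tag{3.5}$$
Similarly, for $0<h\le s$,
$$\|\gamma(\tau+h)-\gamma(\tau)\|^2=2\operatorname{Re}(1-e^{-ih})^\alpha\ge\cos(\alpha\pi/2)\,h^\alpha. \tag{3.6}$$

*Step 2. Trees in $X$.*

Put $s_n=s/\log(n+2)$. A *node* is a tuple $\omega=(n;\epsilon_1,\dots,\epsilon_j)$ with $n\ge1$, $0\le j\le n$, and $\epsilon_l=\pm1$. Set
$$\tau_\omega=\frac{s_nj}n,\qquad b_\omega=\frac{s_n^\alpha}{\sqrt n}\sum_{l\le j}\epsilon_le_{n,l},\qquad x_\omega=(b_\omega,\gamma(\tau_\omega),1),$$
$$q_\omega=kn^{1/2-\alpha}\sum_{l\le j}w_{j-l}\,\epsilon_le_{n,l},\qquad\text{where }w_l=(l+1)^\alpha-l^\alpha.$$
We claim that any two nodes satisfy
$$\langle q_\omega,b_\omega-b_{\omega'}\rangle\ge k(\tau_\omega-\tau_{\omega'})_+^\alpha. \tag{3.7}$$
Let $\omega'=(n';\epsilon_1',\dots,\epsilon'_{j'})$. If $n'\ne n$, the left side equals $k\tau_\omega^\alpha$. If $n'=n$, the coordinates $l\le\min\{j,j'\}$ contribute nonnegative terms, and the remaining coordinates contribute
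$$k(s_n/n)^\alpha\sum_{j'<l\le j}w_{j-l}=k(s_n/n)^\alpha(j-j')_+^\alpha.$$
This proves (3.7).

*Step 3. The constraint set.*

Define continuous affine functions on $H$ by
$$\ell_\omega(b,y,t)=t-1+\langle\zeta\gamma(\tau_\omega),y-\gamma(\tau_\omega)\rangle-\langle q_\omega,b-b_\omega\rangle.$$
By (3.5) and (3.7), $\ell_\omega(x_{\omega'})\ge0$ for all $\omega,\omega'$. Hence
$$K_0:=\overline{\operatorname{conv}}\{x_\omega\}\ \subset\ K_1:=\{x\in H:\ell_\omega(x)\ge0\text{ for all }\omega\}.$$
Let $K$ be either of these sets. If $x\in K$ and $Ax=b_\omega$, then $\langle Fx_\omega,x-x_\omega\rangle=\ell_\omega(x)\ge0$. Thus
$$u(b_\omega)=x_\omega\quad\text{for every node }\omega. \tag{3.8}$$
In particular, $u(0)=(0,\gamma(0),1)$.

The set $K_0$ is bounded. If $\alpha>1/2$, Jensen's inequality gives $w_l^2\le\int_l^{l+1}\alpha^2t^{2\alpha-2}\,dt$, and so
$$\|q_\omega\|\le q_*:=k\alpha/\sqrt{2\alpha-1}.$$
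Since $\|b_\omega\|\le1$, the point $(b,0,2+q_*(\|b\|+1))$ then belongs to $K_1$ for every $b\in X$. Hence every ball of $X$ is a Slater set for $K_1$.

*Step 4. Both sets have property (P).*

Suppose that $\theta$ is convex, and that it is bounded above and satisfies (3.4) on the intersection of $K$ with a ball about $u(0)$. Since $s_n\to0$, this ball contains all the points $x_\omega$ of the $n$th tree when $n$ is large.

Let $\omega$ be a node of that tree with $j<n$, and let $\omega^\pm$ be its two children. The midpoint of $x_{\omega^+}$ and $x_{\omega^-}$ is
$$z=(b_\omega,\gamma(\tau_\omega+s_n/n),1)\in S_{b_\omega}.$$
By convexity, (3.4), (3.6), and (3.8),
$$\frac{\theta(x_{\omega^+})+\theta(x_{\omega^-})}2\ge\theta(z)\ge\theta(x_\omega)+c'(s_n/n)^{\alpha r/2},$$
where $c'>0$ does not depend on $n$. The mean of $\theta$ over the leaves of the tree is therefore at least
$$\theta(u(0))+c'n^{1-\alpha r/2}s_n^{\alpha r/2}.$$
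This tends to infinity because $\alpha r<2$, contradicting the upper bound on $\theta$. ∎

Taking $r=2$ answers the question raised in the introduction.

**Corollary 3.3.** *For every $k>\eta>0$, there are $H$, $A$, $K$, and a linear $F$ satisfying (1.1) such that every ball of $X$ is a Slater set, but $u$ does not agree near $0$ with $\hat A_{K,\theta}$ for any $\theta$ whose gradient is Lipschitzian and strongly monotone.*

## 4. Application to constraints of finite rank

The example uses infinitely many linear constraints. We now apply Lemma 2.2 to show that on Slater sets this is unavoidable. The key fact is that every bounded monotone map in finite dimensions is dominated, along all segments, by a single convex function.

**Lemma 4.1.** *Let $\Omega\subset\mathbb R^m$ be convex, and let $p:\Omega\to\mathbb R^m$ be monotone with $\|p\|\le M$. There is a convex $(m+2)M$-Lipschitzian function $w:\mathbb R^m\to\mathbb R$ such that, whenever $b,b+h\in\Omega$, the function*
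$$t\mapsto w(b+th)-\int_0^t\langle p(b+\tau h),h\rangle\,d\tau \tag{4.1}$$
*is convex on $[0,1]$.*

*Proof.* By scaling and Lemma 2.4, we may assume that $M=1$ and that $p$ is defined on $\mathbb R^m$. Let $p_\varepsilon$ be the convolution of $p$ with a smooth probability density supported in the ball of radius $\varepsilon$. Put $G=p_\varepsilon+\varepsilon I$ and $\lambda=m+2$, and take $\varphi$ from Lemma 2.5.

*Step 1. The minimum of $\varphi$ tends to $-\infty$ as $\varepsilon\to0$.*

Let $\operatorname{av}$ denote the mean over $D$. Testing the equation with $1-\|\xi\|$, whose mean is $1/(m+1)$, gives
$$\frac{m+2}{m+1}\le\operatorname{av}\|G(\nabla\varphi)\|\le1+\varepsilon\operatorname{av}\|\nabla\varphi\|.$$
Testing with $\varphi$ then gives
$$-\lambda\operatorname{av}\varphi=\operatorname{av}\langle G(\nabla\varphi)-G(0),\nabla\varphi\rangle\ge\varepsilon\operatorname{av}\|\nabla\varphi\|^2\ge\frac1{\varepsilon(m+1)^2}.$$
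Hence $R_\varepsilon:=-\min\varphi\to\infty$.

*Step 2. The Legendre transform of $\varphi$.*

Define the convex $\lambda$-Lipschitzian function
$$w_\varepsilon(x)=\lambda\max_{\xi\in\overline D}\{\langle x,\xi\rangle-\varphi(\xi)\}.$$
Let $\|x\|<R_\varepsilon/2$. The expression in braces is at most $\|x\|$ on $\partial D$, and its maximum is at least $R_\varepsilon-\|x\|$. The maximum is therefore attained at some $\xi\in D$. There $\nabla\varphi(\xi)=x$, and $N:=\nabla^2\varphi(\xi)$ is positive semidefinite.

Let $E$ be the symmetric part of $G'(x)$, which is positive definite. The equation says that $\operatorname{tr}(EN)=\lambda$. Thus $E^{1/2}NE^{1/2}\le\lambda I$, that is, $ENE\le\lambda E$. Using the point $\xi+tEh/\lambda$ in the definition of $w_\varepsilon(x+th)$, we obtain
$$w_\varepsilon(x+th)\ge w_\varepsilon(x)+\lambda t\langle h,\xi\rangle+\frac{t^2}2\langle Eh,h\rangle+o(t^2).$$
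On the other hand,
$$\int_0^t\langle G(x+\tau h),h\rangle\,d\tau=t\langle G(x),h\rangle+\frac{t^2}2\langle Eh,h\rangle+o(t^2).$$
Consider (4.1) with $w_\varepsilon,G$ in place of $w,p$, along a segment inside the ball $\|x\|<R_\varepsilon/2$. This function is continuous, and its lower second symmetric derivative is everywhere nonnegative. It is therefore convex.

*Step 3. Passage to the limit.*

Along a sequence $\varepsilon\to0$, the functions $w_\varepsilon-w_\varepsilon(0)$ converge locally uniformly to a convex $\lambda$-Lipschitzian function $w$.

Fix $b,h$, and put $f(t)=\langle p(b+th),h\rangle$, a nondecreasing function. Let $\sigma>0$. Apply monotonicity to the points $b+(t\pm\sigma)h$ and to a point within distance $\varepsilon$ of $b+th$, and average over the latter. This gives
$$f(t-\sigma)-2\varepsilon/\sigma\le\langle p_\varepsilon(b+th),h\rangle\le f(t+\sigma)+2\varepsilon/\sigma.$$
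Hence $\langle G(b+th),h\rangle\to f(t)$ at each continuity point of $f$. By dominated convergence, (4.1) is a pointwise limit of convex functions. ∎

**Theorem 4.2.** *Let $F$ satisfy (1.1), let $\dim X<\infty$, and let $\Omega$ be a Slater set. For every $r>2$, some $r$-convex function $\theta:H\to\mathbb R$, Lipschitzian on bounded sets, represents $u$ on $\Omega$.*

*Proof.* The map $p$ of Lemma 2.1 is bounded and monotone. Let $w$ be given by Lemma 4.1, and choose $q(b)\in\partial w(b)$. Fix $b,b'\in\Omega$, and put
$$h=b'-b,\qquad f(t)=\langle p(b+th),h\rangle,\qquad\Delta=w(b')-w(b)-\langle q(b),h\rangle.$$
The convex function (4.1) has right derivative at least $\langle q(b),h\rangle-f(0+)$ at $0$. Hence
$$\Delta\ge\int_0^1\big(f(t)-f(0+)\big)\,dt. \tag{4.2}$$

For $j\ge0$, let $t_j=1-2^{-j}$ and $d_j=\|u(b+t_{j+1}h)-u(b+t_jh)\|$. By (2.2),
$$f(t_{j+1})-f(t_j)\ge\eta2^{j+1}d_j^2.$$
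Since $u$ is continuous on $\Omega$, this remains true for $j=0$ with $f(0+)$ in place of $f(0)$. As $f$ is nondecreasing and $1-t_{j+1}=2^{-j-1}$, inequality (4.2) gives
$$\Delta\ge\eta\sum_{j\ge0}d_j^2.$$

Put $\Lambda^2=(2M/\eta)\operatorname{diam}\Omega$ and $\delta=\|u(b')-u(b)\|\le\Lambda$. Suppose that $\delta>0$, and let $J=\lceil2\log_2(2\Lambda/\delta)\rceil$. By (2.2),
$$\|u(b')-u(b+t_Jh)\|\le\Lambda2^{-J/2}\le\delta/2.$$
Therefore $\delta/2\le\sum_{j<J}d_j\le(J\Delta/\eta)^{1/2}$, that is, $\delta^2\le4J\Delta/\eta$.

For $r>2$, the quantity $\delta^{r-2}J$ is bounded on $(0,\Lambda]$. Hence $\delta^r\le C\Delta$, with $C$ independent of $b$ and $b'$. This also holds when $\delta=0$. Apply Lemma 2.2 with $Z=X$ and
$$v=Cw,\qquad g_b(b')=Cw(b)+C\langle q(b),b'-b\rangle.$$
Since $\Omega$ is bounded and $u$, $w$, and $q$ are bounded on it, the resulting $\theta$ is bounded, and hence Lipschitzian, on bounded sets. ∎

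*Remark 4.3.* The exponent $4$ is attained on Slater sets by Theorem 3.1(ii). We do not decide whether the other critical values, $r=r_0$ in Section 3 and $r=2$ in Theorem 4.2, are attained. The representing functions are not claimed to be differentiable, and the one in Theorem 3.1(i) is not claimed to be lower semicontinuous.
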